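# The Total Matching Polytope of 2-Connected Graphs of Large Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each facet of the total matching polytope of a complete or complete bipartite graph has at most two distinct nonzero coefficients. We show that no other 2-connected graph of large treewidth behaves in this way. Fix positive integers of total bit length $b$, and let $G$ be 2-connected and neither complete nor complete bipartite. If the average degree of $G$ exceeds a suitable linear function of $b$, or its treewidth exceeds a suitable polynomial in $b$, then all these integers are coefficients of a single, suitably scaled, facet-defining inequality. The linear bound has optimal order: deleting one edge from $K_{n,n}$ raises the largest facet coefficient from at most $n$ to $2^{\Theta(n)}$.

*Keywords:* Polyhedral Combinatorics, Total Matching, Facet Coefficients, Complete Bipartite Graphs, Treewidth

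## 1. Introduction

Consider a finite simple graph $G=(V,E)$, and call its vertices and edges *elements*. Two elements are *adjacent* if they are the ends of an edge, two edges with a common end, or an edge and one of its ends. A *total matching* is a set of elements containing no adjacent pair. The convex hull of the characteristic vectors of total matchings is the *total matching polytope* $P_T(G)$. We write its points as $z=(x,y)$, with $x$ indexed by $V$ and $y$ by $E$.

Total matchings go back to [1], and finding a largest one is NP-hard even in bipartite graphs, see [12]. Ferrarini and Gualandi [10] began the study of $P_T(G)$, and Ferrarini [8] proposed to describe it for all bipartite graphs. Formulations with bounded subdeterminants are studied in [9]. The work closest to ours is that of Faenza and Ferrarini [7], who gave complete descriptions for trees and complete bipartite graphs. Their inequalities have at most two distinct nonzero coefficients. For complete graphs, Edmonds' theorem [6] gives a description with one nonzero coefficient value per inequality.

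We ask which other graphs have a description with few coefficient values. The stable set polytope of $G$ is a face of $P_T(G)$, so complicated facets occur for some graphs. However, this argument says nothing about bipartite graphs, or about a complete graph with one edge missing.

**Contributions and organization of the paper.** We prove that, among 2-connected graphs of large treewidth, the two known families are the only ones. Section 2 collects tools and observes that two values suffice when all blocks are complete or complete bipartite. Section 3 constructs a configuration that forces any prescribed positive integers to appear, up to a common factor, in one facet. Section 4 finds this configuration in the total graph of every 2-connected graph that is neither complete nor complete bipartite and has large enough average degree $d$ or treewidth $t$ (Theorem 2).

In particular, every such graph has a facet with $\Omega(d+t^{\varepsilon})$ distinct coefficients, two of which have ratio $2^{\Omega(d+t^{\varepsilon})}$, where $\varepsilon>0$ is an absolute constant. This applies to large square grids, to large complete graphs with an edge deleted, and to $K_{n,n}$ with an edge added or deleted, for large $n$. The dependence on $d$ is optimal (Corollary 2).

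Facets with large and diverse coefficients were recently found for the odd-red perfect matching polytope of certain bipartite graphs by Nägele, Nöbel and Zenklusen [13]. The idea that three coupled bipartite problems can encode arbitrary linear relations underlies the universality theorem of De Loera and Onn [5] for transportation polytopes. Encoding addition by three families of parallel lines is classical in web geometry [2]. We borrow these two ideas, but use no result from these sources.

**Notation.** The edges at a vertex $v$ form the set $\delta(v)$, and $G[U]$ is the subgraph induced by $U$. A set of elements *covers* $v$ if it meets $\{v\}\cup\delta(v)$. The length of a path is its number of edges. The *coefficients* of an inequality are those of its left-hand side. When we speak of their size, we scale them to coprime integers.

## 2. Preliminaries

The *total graph* $T(G)$ has the elements of $G$ as vertices, with the adjacency defined above. Hence $P_T(G)=\mathrm{STAB}(T(G))$, where STAB denotes the stable set polytope [10]. Stable set polytopes are full-dimensional. Their facet-defining inequalities $\lambda^Tz\le\lambda_0$, other than the nonnegativity constraints, satisfy $\lambda\ge0$.

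**Definition 1.** An *addition chain* is a finite set $S$ of positive integers with $1,2\in S$, in which every member other than $1$ is the sum of two, possibly equal, members. A graph $\Gamma$ *realizes* $S$ if some facet-defining inequality of $\mathrm{STAB}(\Gamma)$, suitably scaled, has every member of $S$ among its coefficients.

The sets $\{1,2,\dots,\ell\}$ and $\{1,2,4,\dots,2^{\ell-1}\}$ are addition chains for $\ell\ge2$. By repeatedly doubling and adding one, any positive integers of total bit length $b$ can be placed in an addition chain of size at most $2b$.

**Lemma 1.** *A graph $\Gamma$ realizes $S$ in each of the following cases.*

1. *An induced subgraph of $\Gamma$ realizes $S$.*
2. *There are a nonempty face $F$ of $\mathrm{STAB}(\Gamma)$ and vertices $e_a$ of $\Gamma$, for $a\in S$, with the following property. Every $\lambda$ such that $\lambda^Tz$ is constant on $F$ satisfies $\lambda_{e_a}=a\lambda_{e_1}$ for all $a\in S$, and some such $\lambda$ has $\lambda_{e_1}\ne0$.*

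**Proof.** Sequential lifting [14, 15] extends a facet-defining inequality from an induced subgraph without changing its coefficients. This gives Part 1.

For Part 2, the normals of the facets containing $F$ span the space of linear functions constant on $F$. So one of these normals has $\lambda_{e_1}\neq0$. It has two distinct nonzero coefficients, hence it does not belong to a nonnegativity constraint. Thus $\lambda_{e_1}>0$, and we divide by it. ∎

The next lemma lets us change the parity of a path by using vertex variables.

**Lemma 2.** *Let $Y$ be an induced matching of $G$, and let $Z$ be a set of vertices, none equal or adjacent to an end of an edge of $Y$. Obtain $G'$ by subdividing each edge of $Y$ once. Then $T(G')[Z\cup E(G')]$ is isomorphic to an induced subgraph of $T(G)$.*

**Proof.** If $vv'\in Y$ is subdivided by $w$, map the edges $vw$ and $v'w$ to the vertices $v$ and $v'$. Map all other elements to themselves. Within the image, $v$ is adjacent exactly to $v'$ and to the edges of $\delta(v)\setminus\{vv'\}$. These are the images of the neighbors of $vw$. ∎

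Known results already give a class of graphs with simple facets.

**Theorem 1.** *If every block of $G$ is complete or complete bipartite, then every facet of $P_T(G)$ has at most two distinct nonzero coefficients.*

**Proof.** For complete bipartite graphs this is contained in [7, Theorem 2]. As is well known, $T(K_n)$ is the line graph of $K_{n+1}$, so for complete graphs it follows from [6].

In general, $T(G)$ is the union of the graphs $T(K)$, for the blocks $K$, and the cliques $\{v\}\cup\delta(v)$, for the cut vertices $v$. Add these pieces one at a time along the block forest. Each new piece meets the previous ones in a clique, possibly empty. When two graphs are glued along a clique, the union of the descriptions of their stable set polytopes describes that of the resulting graph [4]. The statement follows. ∎

## 3. Facet-defining inequalities with prescribed coefficients

From now on, fix an addition chain $S$ and let $\ell=|S|$ and $N=\max S$. The set $S^*=S\cup\{N-a:a\in S\}$ contains $0$ and is invariant under $a\mapsto N-a$.

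### 3.1. Nets

Consider the triangle $\{(i,j)\in\mathbb R^2_{\ge0}:i+j\le N\}$ and its corners $\rho=(N,0)$ and $\sigma=(0,N)$. For each $a\in S^*$, take three directed *segments* across the triangle, possibly reduced to a point:

- the *vertical* segment $i=a$, directed by decreasing $j$;
- the *horizontal* segment $j=a$, directed by increasing $i$;
- the *diagonal* segment $i+j=a$, directed by increasing $j$.

Let $\Pi_1$ be the set of points lying on segments of at least two types. Let $\Pi_0\subseteq\Pi_1$ consist of the points $(a,0)$, $(0,a)$, $(a,N-a)$ for $a\in S^*$, together with one point $(a,b)\in S^2$ with $a+b=s$ for each $s\in S\setminus\{1\}$. Then $\Pi_0$ contains the ends of all segments, $|\Pi_0|=O(\ell)$, and $|\Pi_1|=O(\ell^2)$.

For $\Pi\in\{\Pi_0,\Pi_1\}$, form a digraph with node set $\Pi$ by joining consecutive nodes along each segment, in its direction. We use three spanning subdigraphs:

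- $D_1$ has the vertical and diagonal arcs;
- $D_2$ has the vertical and horizontal arcs;
- $D_3$ has the horizontal and diagonal arcs.

**Lemma 3.** *Each $D_k$ is acyclic. Every node can be reached from $\rho$ in $D_1$, lies on a $\sigma$–$\rho$ path in $D_2$, and can reach $\sigma$ in $D_3$.*

**Proof.** The functions $-2i-j$, $i-j$ and $i+2j$ strictly increase along the arcs of $D_1$, $D_2$ and $D_3$, respectively. For $a\in S^*$, consider the following paths along segments:
$$
\begin{aligned}
&\rho\to(a,N-a)\to(a,0)\to(0,a) &&\text{in }D_1,\\
&\sigma\to(0,N-a)\to(a,N-a)\to(a,0)\to\rho &&\text{in }D_2,\\
&(a,0)\to(0,a)\to(N-a,a)\to\sigma &&\text{in }D_3.
\end{aligned}
$$
Each of the three families covers all segments of two types, and hence all nodes. ∎

We turn the digraph into a bipartite graph $H_\Pi$ with classes $A$ and $B$. The three directions determine six half-lines at a node $p$, and these are alternately outgoing and incoming. Replace $p$ by a small hexagon $C_p$ with one vertex on each half-line. Put the vertices on outgoing half-lines in $A$ and the others in $B$. An arc $pq$ becomes an edge between the corresponding $A$-vertex of $C_p$ and $B$-vertex of $C_q$.

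Finally, add four *terminals* of degree one, $s_1,s_2\in A$ and $t_2,t_3\in B$. Join $s_1$ and $t_2$ to the southeast and east vertices of $C_\rho$, respectively. Join $s_2$ and $t_3$ to the north and northwest vertices of $C_\sigma$, respectively.

**Observation 1.** *The graph $H_\Pi$ has maximum degree three and $6|\Pi|+4$ vertices. The drawing of $H_{\Pi_1}$ is planar, and $s_1,t_2,s_2,t_3$ lie on its outer face in this cyclic order.*

A *net* is a graph obtained from $H_{\Pi_0}$ or $H_{\Pi_1}$ by replacing every edge with a path of odd length. We keep the names $A,B$ for its color classes and $C_p$ for the subdivided hexagons. The paths that replace arcs and terminal edges are called *links*.

### 3.2. Switches

**Definition 2.** Let the net $H$ be a subgraph of $G$, not necessarily induced. A *switch* for $H$ is a triple $W_1,W_2,W_3$ of total matchings of $G$, containing no edge of $H$, such that:

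- their characteristic vectors are the vertices of a face of $P_T(G)$;
- the sets $X_k$ of vertices of $H$ covered by $W_k$ satisfy
$$X_1=\{t_2,t_3\},\qquad X_2=\{s_1,t_3\},\qquad \{s_1,s_2\}\subseteq X_3\subseteq\{s_1,s_2,t_2\}.$$

**Proposition 1.** *Let $W_1,W_2,W_3$ be a switch for a net $H$, and let $W=W_1\cup W_2\cup W_3$. Then $\Gamma=T(G)[W\cup E(H)]$ realizes $S$.*

**Proof.** A *solution in state $k$* is a set $W_k\cup M$, where $M$ is a matching of $H-X_k$ that covers all inner vertices of all links. The solutions are the vertices of a face $F_0$ of $\mathrm{STAB}(\Gamma)$. Indeed, we require the restriction to $W$ to lie in a face, and certain clique inequalities to be tight.

In a solution, each link is either *on*, meaning that $M$ contains exactly its odd-numbered edges, or *off*, meaning that $M$ contains exactly its even-numbered edges. A link that is on covers both its ends, and a link that is off covers neither.

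For $p=(i,j)$ and a vertex $v$ of $C_p$, define
$$
(u^1_v,u^2_v,u^3_v)=\begin{cases}(0,\ i,\ i+j)&\text{if }v\in A,\\ (i+j,\ j,\ 0)&\text{if }v\in B.\end{cases}
$$
Every edge $vw$ of $C_p$ has $u^k_v+u^k_w=i+j$ for all $k$. Hence the sum $\omega_0$ of $u^k$ over the vertices of all cycles $C_p$ does not depend on $k$.

Next define weights $\omega$. Each edge of $C_{(i,j)}$ has weight $i+j$. Each terminal link has weight $N$. The link of an arc from $(i,j)$ to $(i',j')$, with ends $v$ and $w$, has weight
$$\min_k\,(u^k_v+u^k_w)=\min\{i'+j',\ i+j',\ i+j\}.\tag{1}$$
The weight of a link is placed on its first edge, and all remaining entries of $\omega$ are zero. The minimum in (1) is attained by $k=1,2$ for vertical arcs, by $k=2,3$ for horizontal arcs, and by $k=1,3$ for diagonal arcs. In other words, it is attained by $k$ on every arc of $D_k$.

The links of $s_1,t_2,s_2,t_3$ end at cycle vertices whose vectors $u$ are
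$$(N,0,0),\qquad(0,N,N),\qquad(N,N,0),\qquad(0,0,N),$$
respectively. So this end has $u^k=N$ whenever the terminal is not in $X_k$. It follows that the weight of a solution in state $k$ is at most the sum of $u^k$ over the cycle vertices it covers. Therefore $\omega^Tz\le\omega_0$ is valid for $F_0$. Let $F$ be the face of $F_0$ that it defines.

We exhibit two kinds of solutions in $F$. A *basic* solution has all links off and a perfect matching in every $C_p$. Basic solutions exist in each state and lie in $F$.

The second kind comes from *routes*:

- a 1-route is a path of $D_1$ starting at $\rho$, together with the link of $s_1$;
- a 2-route is a $\sigma$–$\rho$ path of $D_2$, together with the links of $s_2$ and $t_2$;
- a 3-route is a path of $D_3$ ending at $\sigma$, together with the link of $t_3$.

Paths with a single node are allowed. Given a $k$-route, work in state $k$ and turn on exactly the links of the route. A cycle that loses no vertex to these links, or one vertex of each class, has a perfect matching on its remaining vertices. There are two other possibilities. The last cycle of a 1-route loses only a $B$-vertex, and we can match all its remaining vertices except an arbitrary $A$-vertex, where $u^1=0$. The first cycle of a 3-route loses only an $A$-vertex, and we can leave exposed an arbitrary $B$-vertex, where $u^3=0$. All solutions obtained in this way have weight $\omega_0$, so they lie in $F$.

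Now let $\lambda^Tz$ be constant on $F$.

**Claim 1.** *All edges of $C_p$ have the same coefficient $\lambda_p$.*

*Proof of claim.* Take a 1-route ending at $p$, and let it enter $C_p$ at $b_0$. Let $b\ne b_0$ be a $B$-vertex of $C_p$. Moving the exposed vertex from one neighbor of $b$ on $C_p$ to the other exchanges the two cycle edges at $b$. So these edges have equal coefficients. Comparing basic solutions, the two perfect matchings of $C_p$ have the same value, and hence the same conclusion holds at $b_0$.

A 3-route starting at $p$ shows in the same way that the two cycle edges at each $A$-vertex have equal coefficients. ⋄

Let $\lambda(R)$ be the change in $\lambda^Tz$ when the link $R$ goes from off to on. Compared with a basic solution in the same state, the solution of a route has one edge fewer in each cycle it visits. Thus every route satisfies
$$\sum_{\text{links }R\text{ of the route}}\lambda(R)=\sum_{\text{nodes }p\text{ of the route}}\lambda_p.\tag{2}$$

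**Claim 2.** *The value $\lambda_p$ is constant along each diagonal segment. Moreover, $\lambda_p=\alpha_p+\beta_p$, where $\alpha$ is constant along each vertical segment and $\beta$ along each horizontal segment.*

*Proof of claim.* Write $\lambda(pq)$ for the value of the link of an arc $pq$. By Lemma 3, any arc of $D_1$ can be appended to a 1-route, and any arc of $D_3$ can be prepended to a 3-route. So (2) gives
$$\lambda(pq)=\lambda_q\ \text{ on arcs of }D_1,\qquad \lambda(pq)=\lambda_p\ \text{ on arcs of }D_3.\tag{3}$$
This proves the statement on diagonals.

Take a 2-route through $p$. Let $\beta_p$ be the total value of its links before $p$, minus the total value of its nodes before $p$. Define $\alpha_p$ likewise from the part after $p$. By (2), $\alpha_p+\beta_p=\lambda_p$. As $D_2$ is acyclic, any initial part can be combined with any final part, so neither number depends on the route.

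For an arc $pq$ of $D_2$ we have $\beta_q=\beta_p-\lambda_p+\lambda(pq)$, that is, $\lambda(pq)=\alpha_p+\beta_q$. Comparing with (3), we get $\alpha_p=\alpha_q$ on vertical arcs and $\beta_p=\beta_q$ on horizontal arcs. ⋄

Let $\varphi(a)$ be the value of $\lambda_p$ on the diagonal $i+j=a$. Deleting an edge of $C_{(0,0)}$ from a basic solution keeps it in $F$, so $\varphi(0)=0$.

Let $s\in S\setminus\{1\}$, and let $(a,b)$ be the point of $\Pi_0$ chosen for $s$. The nodes $(0,0),(a,0),(a,b),(0,b)$ are the corners of a rectangle whose sides lie on segments. Claim 2 gives
$$\varphi(s)+\varphi(0)=\varphi(a)+\varphi(b).$$
By induction, $\varphi(s)=s\,\varphi(1)$ for all $s\in S$. Finally, $\omega^Tz$ is constant on $F$ and has $\varphi(1)=1$. Part 2 of Lemma 1 applies, with $e_a$ any edge of $C_{(a,0)}$. ∎

### 3.3. Two constructions of switches

A *harness* for a net $H\subseteq G$ consists of:

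- a set $Z$ of three vertices inducing a path in $G$;
- three disjoint paths $R_v$, for $v\in\{s_1,s_2,t_3\}$, possibly of length zero, where $R_v$ joins $v$ to a vertex $\bar v\in Z$ and meets $H$ only in $v$;
- an $s_1$–$t_2$ path $R$ whose inner vertices avoid $H$ and the paths $R_v$.

Let $\epsilon_v$ be the length of $R_v$, increased by one if $\bar v$ is the middle vertex of $G[Z]$. The harness is *proper* if $R$ has even length, $\epsilon_{s_1}$ and $\epsilon_{s_2}$ are even, and $\epsilon_{t_3}$ is odd.

**Lemma 4.** *Let $H\subseteq G$ be a net.*

1. *If $s_1t_2s_2t_3$ is an induced path of $G$, then $T(G)$ realizes $S$.*
2. *If $H$ has a proper harness, then $T(G)[Z\cup E(G)]$, and hence $T(G)$, realizes $S$.*

**Proof.** By Proposition 1 and Lemma 1, it suffices to find a switch, which in Part 2 must contain no vertex outside $Z$.

1\. Set all variables to zero except those of the four terminals, and impose $x_{s_1}+x_{t_2}=x_{s_2}+x_{t_3}=1$. The vertices of this face correspond to $\{t_2,t_3\}$, $\{s_1,t_3\}$ and $\{s_1,s_2\}$.

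2\. Consider the total matchings made of vertices of $Z$ and edges of the four paths. Keep those that contain an end of each edge of $G[Z]$ and cover all vertices of the four paths outside $H$. They are the vertices of a face.

Each of them contains either the two ends of $G[Z]$ or its middle vertex. This choice determines its edges on every $R_v$, by alternation from $\bar v$. With the first choice, the elements taken from $Z$ and $R_v$ cover $v$ exactly when $\epsilon_v$ is even. With the second, they do so exactly when $\epsilon_v$ is odd. Thus the two choices cover the terminal sets $\{s_1,s_2\}$ and $\{t_3\}$.

There are also two choices on $R$, and they cover the terminal sets $\{s_1\}$ and $\{t_2\}$. One of the four combinations covers $s_1$ twice and is infeasible. The other three form a switch. ∎

## 4. The Total Matching Polytope of 2-Connected Graphs

This section proves our main result. Section 4.1 treats graphs with a dense subgraph, and it is there that the two exceptional families appear. Section 4.2 treats the remaining graphs by means of planar nets. Section 4.3 draws consequences for the size of the coefficients.

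**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Let $S$ be an addition chain of size $\ell$, and let $G$ be a 2-connected graph that is neither complete nor complete bipartite. Suppose that*

1. *$G$ has a subgraph of average degree at least $c\ell$, or*
2. *$G$ has treewidth at least $\ell^{c}$.*

*Then some facet-defining inequality of $P_T(G)$, suitably scaled, has every member of $S$ among its coefficients.*

### 4.1. Dense graphs

We use two known results. A graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph [11]. In a $10h$-connected graph, any $h$ or fewer disjoint pairs of vertices can be joined by disjoint paths [17].

**Observation 2.** *Let $L$ be $11h$-connected, and let $J$ be a graph with $|V(J)|+|E(J)|\le h$. For every injective placement of $V(J)$ in $V(L)$, the graph $L$ contains a subdivision of $J$ with these branch vertices.*

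Indeed, for each end of each edge of $J$, choose a neighbor of the corresponding branch vertex. These neighbors can be taken distinct from each other and from the branch vertices. Then delete the branch vertices and apply [17].

**Lemma 5.** *There is an integer $d=O(\ell)$ with the following property. If $G$ is 2-connected, is neither complete nor complete bipartite, and has a subgraph of average degree at least $d$, then $T(G)$ realizes $S$.*

**Proof.** Let $h=|V(H_{\Pi_0})|+|E(H_{\Pi_0})|+20$, $\kappa=11h+12$ and $d=8\kappa$. Taking a maximum cut of the dense subgraph and applying [11], we find a $\kappa$-connected bipartite subgraph $L$ of $G$. Among all such subgraphs, choose $L$ with the most vertices.

Each class of $L$ has at least $\kappa$ vertices. A vertex outside $L$ with $\kappa$ neighbors in one class could be added to $L$. So every vertex outside $L$ has a non-neighbor in each class.

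**Claim 3.** *If $V(L)\ne V(G)$, there are a vertex $w\notin V(L)$, distinct vertices $a,a',q$ of $L$, and a $w$–$q$ path $Q$ meeting $L$ only in $q$, such that $a$ and $a'$ lie in the same class, $wa\in E$ and $wa'\notin E$.*

*Proof of claim.* By 2-connectivity, a component of $G-V(L)$ has two distinct neighbors $a,q$ in $L$. Let $w$ be a neighbor of $a$ in this component. If $w$ has no other neighbor in $L$, take $Q$ through the component, and take any $a'\neq a,q$ in the class of $a$. Otherwise, redefine $q$ as a second neighbor of $w$ in $L$, let $Q=wq$, and let $a'$ be a non-neighbor of $w$ in the class of $a$. ⋄

Call an edge of $G$ *internal* if its ends lie in the same class of $L$. We distinguish three cases. Unless stated otherwise, we place $H_{\Pi_0}$ with $A$ in one class of $L$ and $B$ in the other. Its edges then become paths of odd length.

*Case 1: $G$ is bipartite.* Suppose first that $G[V(L)]$ is not complete bipartite. It is connected, so a shortest path between nonadjacent vertices of opposite classes contains an induced path on four vertices. Place $s_1,t_2,s_2,t_3$ on this path, in order. Observation 2 and Part 1 of Lemma 4 apply.

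Otherwise $V(L)\neq V(G)$, and we use Claim 3. Take $b\ne q$ in the class of $L$ not containing $a$. Then $waba'$ is an induced path. Apply Observation 2 with $t_2,s_2,t_3$ placed at $a,b,a'$, and with $s_1$ placed at $q$ regardless of its class. Prolong the link of $s_1$ along $Q$, so that $s_1$ becomes $w$. Every edge of $H_{\Pi_0}$ is now represented by a path between opposite classes of $G$. We obtain a net, and Part 1 of Lemma 4 applies.

*Case 2: $G$ is not bipartite and does not have seven disjoint internal edges.* Delete from $L$ the at most twelve ends of a maximal matching of internal edges. The remaining graph $L'$ is $11h$-connected, and its classes are stable sets of $G$.

In a 2-connected nonbipartite graph, every edge lies on an odd cycle. To see this for an edge not on a given odd cycle, join its ends to that cycle by two disjoint paths and use the arc of suitable parity. Take an odd cycle through an edge of $L'$. The vertices of $L'$ cut it into at least two paths. One of these, say $Q$ with ends $q\ne q'$, has parity different from that of the $q$–$q'$ paths of $L'$.

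Choose a path on three vertices in $L'-\{q,q'\}$, and let $Z$ be its vertex set. This path is induced in $G$. Apply Observation 2 in $L'$ to the graph $H_{\Pi_0}$ with two additional pendant edges $s_1q$ and $t_2q'$, placing $s_1,t_3,s_2$ on the chosen path, in order. The two additional paths together with $Q$ form an $s_1$–$t_2$ path $R$ of even length. With all $R_v$ of length zero, this is a proper harness, and Part 2 of Lemma 4 applies.

*Case 3: $G$ has seven disjoint internal edges.* If the connected graph $G[V(L)]$ is not complete, choose in it a set $Z$ inducing a path on three vertices, and let $Z'=Z$. Otherwise $V(L)\ne V(G)$. Claim 3 then gives the induced path $waa'$, and we let $Z=\{w,a,a'\}$ and $Z'=\{q,a,a'\}$.

Four of the seven internal edges avoid $Z'$. Place $H_{\Pi_0}$ away from these edges and from $Z'$. We need four further connections: from $s_1$ to $t_2$, and from $s_1,s_2,t_3$ to the three vertices of $Z'$. If $Z'\neq Z$, the connection ending at $q$ is then prolonged along $Q$.

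Assign a different one of the four internal edges to each connection. A connection can be made either by one path of $L$, or by two paths of $L$ joined through its internal edge. The parities of these two options are opposite, and they are determined by the placement. For each connection, select the option that a proper harness requires. This adds at most eleven vertices and eight edges to $H_{\Pi_0}$, so Observation 2 provides all paths simultaneously. Part 2 of Lemma 4 applies. ∎

### 4.2. Sparse graphs

Every planar graph on $n$ vertices is a minor of a square grid of side $O(n)$ [16]. By the polynomial grid theorem [3], it is therefore a minor of every graph whose treewidth exceeds a fixed polynomial in $n$. If it has maximum degree three, it is then also contained as a subdivision.

**Lemma 6.** *Let $d$ be as in Lemma 5. There is a fixed polynomial $f$ such that $T(G)$ realizes $S$ whenever $G$ has treewidth at least $f(\ell)$ and all subgraphs of $G$ have average degree less than $d$.*

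**Proof.** Let $m=|E(H_{\Pi_1})|+4$ and $\Lambda=2d(m+1)$. Take the prism over a cycle of length $\Lambda$, which is a 3-connected cubic planar graph on $2\Lambda$ vertices, and fix one of its vertices $o$.

Build a graph $J$ from $H_{\Pi_1}$ by adding the edge $s_1t_2$, the prism with $o$ deleted, and three *joining* edges that match the neighbors of $o$ to $s_1,s_2,t_3$. By Observation 1, $J$ is planar and has maximum degree three. Let $E_0$ be the set of the $m$ edges of $J$ outside the prism.

Replacing every edge of $J$ by a path of length $2\Lambda+1$ gives a planar graph with $O(\ell^6)$ vertices. Hence, for a suitable polynomial $f$, the graph $G$ contains a subdivision $J^*$ of $J$ in which every edge has become a path of length at least $2\Lambda+1$.

Fix $\Lambda$ vertices of the prism, different from $o$ and its neighbors. By 3-connectivity of the prism, each such vertex $w$ is joined to $s_1,s_2,t_3$ by three paths of $J^*$ that share only $w$. These paths run through the subdivided prism and end with the three subdivided joining edges.

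**Claim 4.** *For each such $w$, there is a set $Z_w$ of three vertices, within distance $d$ of $w$ in $J^*$, that induces a path in $G$. Moreover, $Z_w$ is joined to $s_1,s_2,t_3$ by three disjoint paths that use only vertices of the paths above and contain the subdivided joining edges.*

*Proof of claim.* Let $r_k(i)$ be the $i$-th vertex after $w$ on the $k$-th path. Since $G$ contains no $K_{d,d}$, there is a triple $r_1(i_1),r_2(i_2),r_3(i_3)$ with $1\le i_1,i_2,i_3\le d$ that is not a triangle. Choose one with $i_1+i_2+i_3$ minimum.

If all three indices equal $1$, let $q=w$. Otherwise, let $q=r_k(i_k-1)$ for some $k$ with $i_k>1$. In both cases $q$ is adjacent to all three vertices of the triple, in the second case by minimality.

Let $Z_w$ consist of $q$ and two nonadjacent vertices of the triple. These two vertices continue along their own paths. From $q$ we step to the third vertex of the triple and continue along its path. ⋄

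We now define $m+1$ families, each consisting of $\Lambda$ *candidates*. One family consists of the sets $Z_w$. For each $e\in E_0$, there is a family consisting of $\Lambda$ disjoint edges between inner vertices of the path that replaces $e$. The candidates are pairwise disjoint, and each has at most three vertices. By the assumption on average degrees, their union spans fewer than
$$\tfrac d2\cdot3\Lambda(m+1)<\Lambda^2$$
edges of $G$.

Choose one candidate from each family, uniformly and independently. An edge between candidates of different families has both ends chosen with probability $\Lambda^{-2}$. So the expected number of edges between distinct chosen candidates is less than one, and we fix a choice with no such edge. Let $Z$ be the chosen set $Z_w$. The $m$ chosen edges form an induced matching with no neighbor in $Z$.

The subdivision of $H_{\Pi_1}$, the subdivided edge $s_1t_2$, and the paths from Claim 4 would be a net with a proper harness if their lengths had the right parities. There is one parity condition for each $e\in E_0$. Subdividing the edge chosen for $e$ reverses this parity and affects no other.

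Let $Y$ consist of the chosen edges whose condition fails, and obtain $G'$ by subdividing each of them once. By Lemma 4, $T(G')[Z\cup E(G')]$ realizes $S$. By Lemmas 2 and 1, so does $T(G)$. ∎

**Proof of Theorem 2.** Since $\ell\ge2$, we can fix $c$ so that $c\ell\ge d$ and $\ell^c\ge f(\ell)$ for all addition chains. If $G$ has a subgraph of average degree at least $d$, apply Lemma 5. Otherwise the second hypothesis of the theorem holds, and Lemma 6 applies. ∎

### 4.3. The size of the coefficients

If $K$ is a block of $G$, then $T(K)$ is an induced subgraph of $T(G)$. Theorem 2 and Lemma 1 therefore give the following counterpart of Theorem 1.

**Corollary 1.** *Let $G$ be any graph and $\ell\ge2$. Suppose that every facet of $P_T(G)$ has fewer than $\ell$ distinct nonzero coefficients, or that all facet coefficients are smaller than $2^{\ell-1}$. Then each block of $G$ is complete, or is complete bipartite, or has both average degree less than $c\ell$ and treewidth less than $\ell^c$.*

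We do not claim a converse, and we have not optimized the exponent in the treewidth bound. The bound on the average degree, however, has optimal order. By [7, Theorem 2], the facet coefficients of $P_T(K_{n,n})$ are at most $n$. The upper bound below adapts the projection argument of [7] from two maximal stable sets to three.

**Corollary 2.** *Let $G$ be obtained from $K_{n,n}$ by deleting one edge. The largest facet coefficient of $P_T(G)$ is $2^{\Theta(n)}$. In particular, $c\ell$ cannot be replaced by $o(\ell)$ in Theorem 2.*

**Proof.** For $n\geq3$, the graph $G$ is 2-connected and has average degree at least $n-1$. The lower bound follows from Theorem 2 with $S=\{1,2,4,\dots,2^{\ell-1}\}$.

For the upper bound, note that $G$ has three maximal stable sets $U_1,U_2,U_3$: its two classes and the ends of the deleted edge. Let $C$ be the cone of triples $u=(u^1,u^2,u^3)$ of vectors in $\mathbb R^V_{\ge0}$ with equal sums. Each $u\in C$ gives the valid inequality
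$$\sum_{v\in V}\Big(\min_{k:\,v\in U_k}u^k_v\Big)x_v+\sum_{vw\in E}\Big(\min_k\,(u^k_v+u^k_w)\Big)y_{vw}\le\sum_{v\in V}u^1_v.\tag{4}$$

Conversely, let $\lambda^Tz\le\lambda_0$ define a facet, with $\lambda\ge0$. The total matchings whose vertices lie in $U_k$ correspond to the matchings of the bipartite graph obtained by adding a pendant edge at each vertex of $U_k$. Apply bipartite matching duality, and move the dual value of each new leaf to its neighbor. We obtain $u^k\geq0$ of sum at most $\lambda_0$, with $u^k_v\ge\lambda_v$ on $U_k$ and $u^k_v+u^k_w\ge\lambda_{vw}$ on $E$. Increase each sum to $\lambda_0$. Then (4) dominates the given inequality, and so coincides with it.

Subdivide $C$ by the hyperplanes $u^k_v=u^{k'}_v$ and $u^k_v+u^k_w=u^{k'}_v+u^{k'}_w$. On each resulting cone, (4) depends linearly on $u$. Hence, up to scaling, the facet arises from an extreme ray of one of these cones.

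Such a ray is determined by $6n-1$ independent equations with entries $0,\pm1$. At most two of them have $4n$ nonzero entries, and the others have at most four. By Cramer's rule and Hadamard's inequality, the ray contains a nonzero integer vector with entries at most $4n\cdot2^{6n}$. The coefficients of (4) are then integers bounded by $8n\cdot2^{6n}$. ∎
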